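\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BL}{d_{\mathrm{BL}}}

\title{\bf\Large Non-segmental Bayesian Estimation of Step Signals\\ at the Oracle Risk: the $n^{1/3}$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-segmental prior describes a step signal by a list of jump heights placed at uniformly random locations.
We ask when a single noisy trajectory suffices to compete with an oracle who knows all the heights.
We consider $n$ observations in Gaussian noise of known variance, with a known bound on the jumps, and we average the total squared error over the noise and the locations.
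For every $\delta>0$, a perturbed posterior mean under one hierarchical prior has risk at most $(1+\delta)R+C_\delta n^{1/3}$, where $R$ is the risk of the oracle.
No sparsity, spacing or minimal jump size is assumed.
The remainder is sharp: the oracle risk can be attained asymptotically, uniformly over all lists with $R\ge r_n$, if and only if $r_n/n^{1/3}\to\infty$.
Here $R$ has the order of an explicit effective number of change-points.
The corresponding threshold in the Gaussian sequence model is at most polylogarithmic.
Above the threshold, the posterior laws of most local jump contrasts also merge with those of the oracle.
For independent increments, the minimax regret is $n^{1/3}$ up to a factor $\log^2n$, both for sequential forecasting and for smoothing averaged over the noise level.
\end{abstract}

\noindent\textbf{\textit{Keywords---}} Change-point, Compound decision, Empirical Bayes, Oracle inequality, Spike-and-slab, Strong approximation

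\section{Introduction}

Bayesian analysis of a mean that jumps at random times goes back to \citet{cz}.
\citet{zhong} proposed a non-segmental version of it, called NOSE.
They treat the whole signal as one parameter, built from atoms with random heights at uniformly random locations.
The user has to choose a slab, a sparsity prior and a truncation level.
These choices matter: they report that a Cauchy slab works better than a Laplace slab, and note that they have no theory for this.

Their contraction rates are derived by differencing the data and treating the differences as an independent Gaussian sequence.
In that model the choice of prior has a well-known resolution.
The prior can be learned, and the best possible risk is attained with leading constant one, as soon as this risk exceeds a power of $\log n$ \citep{jz}.
However, adjacent differences have noise correlation $-1/2$, and this correlation is what makes small jumps detectable.
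So the question remains for the actual likelihood: \emph{can one procedure do as well as the best non-segmental prior?}

We show that, for bounded jumps, this is possible precisely when the effective number of change-points is of larger order than $n^{1/3}$.
The exponent has a simple explanation.
With $k$ change-points a typical segment has length $n/k$, so a height is measured with accuracy $\sqrt{k/n}$.
There are thus about $\sqrt{n/k}$ distinguishable heights, and $k$ observations from which to learn their law.
The two numbers cross at $k=n^{1/3}$.
The difficulty is that an oracle may use much finer information.
For example, if all heights lie on a lattice, it can pool segments that are arbitrarily far apart.
Our bounds hold uniformly over such structures.

\subsection{Global parameter and the oracle}

We observe
\begin{equation}\label{model}
y_t=\theta_t+\varepsilon_t,\qquad \theta_t=d_1+\dots+d_t,\qquad t=1,\dots,n,
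\end{equation}
with $n\ge2$. Thus $\theta=Xd$, where $X$ is the lower triangular matrix of ones. The following assumption is in force throughout.

\begin{enumerate}
\item[(\textbf{A1})] The $\varepsilon_t$ are independent $N(0,1)$ variables, independent of $d$. The law $P$ of $d$ belongs to the class $\mathcal P_n$ of exchangeable laws on $[-B,B]^n$, where $B>0$ is fixed and known.
\end{enumerate}

Two kinds of laws will be called \emph{elementary}.
Under $P_h$, the vector $d$ is a uniformly random permutation of a fixed list of heights $h\in[-B,B]^n$, which may contain zeros.
Under $P_G$, the increments are i.i.d.\ with law $G$.
Every $P\in\mathcal P_n$ is a mixture of the $P_h$.
Every prior with bounded heights and uniformly placed atoms lies in $\mathcal P_n$, including the NOSE prior with its slab truncated to $[-B,B]$.

The oracle risk and the regret of an estimator are
\[
R(P)=E_P\|E_P(\theta|y)-\theta\|^2,\qquad
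\Reg(\hat\theta,P)=E_P\|\hat\theta-\theta\|^2-R(P),
\]
where $\|\cdot\|$ is the Euclidean norm. In particular, $R(P_h)$ is the best risk available to someone who is told every jump height exactly.

\subsubsection*{Effective number of change-points}
Let $P$ be elementary, let $G$ be the law of $d_1$, and fix a median $x_0$ of $G$. Put
\begin{equation}\label{defK}
\begin{gathered}
V(x)=\int\min\Big\{1,\frac{(z-x_0)^2}{x^2}\Big\}\,dG(z),\\
\rho=\min\{x\ge n^{-1/2}:V(x)\le x^2\},\qquad K=n\rho^2\in[1,n].
\end{gathered}
\end{equation}
We call $K$ the \emph{effective number of change-points}. An increment farther than $\rho$ from the median counts as one change, and the others count in proportion to their squared distance.

\subsection{A hierarchical prior for $\theta$}

Let $M=\lceil n^{1/3}\rceil$, and split $[-B,B]$ into intervals $\mathcal C_1,\dots,\mathcal C_M$ of length $w=2B/M$, called cells.
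Draw the following hyperparameters independently:
\[
\Pr(a_j=i)=\frac1{i(i+1)},\ i\ge1\quad(0\le j\le M),\qquad
\mu_j\sim U(\mathcal C_j),\ \ \sigma_j\sim U(0,w)\quad(1\le j\le M).
\]
Denote their collection by $\vartheta$. Given $\vartheta$, let
\begin{equation}\label{prior}
d_t\overset{\text{i.i.d.}}\sim\sum_{j=1}^Mq_j\,N(\mu_j,\sigma_j^2+s^2),\qquad
q_j=\frac{a_j}{a_1+\dots+a_M},\qquad s=a_0n^{-2/3}.
\end{equation}
We write $Q_\vartheta$ for this conditional law and $Q$ for the resulting prior. It is exchangeable and depends only on $n$ and $B$.

\subsection{The perturbed posterior}

The procedure has one tuning constant $\eta\in(0,1/4]$.
\begin{enumerate}
\item[] Step 1: draw $\gamma\sim U[1-\eta,1]$ and $\zeta\sim N(0,I)$, and set $\tilde y=y+(1/\gamma-1)^{1/2}\zeta$.
\item[] Step 2: form the posterior of $\theta$ under $Q$ given $\tilde y$, using the noise variance $1/\gamma$.
\item[] Step 3: average it over $(\gamma,\zeta)$. Call the result $\hat\Pi_\eta(\cdot|y)$ and its mean $\hat\theta_\eta$.
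\end{enumerate}

\subsection{Scenarios}

The following examples illustrate \eqref{defK}.
\begin{enumerate}
\item[] Scenario 1: sparse changes. If $G(\{0\})=1-k/n$ with $1\le k<n/2$, then $K\le k$. Equality holds when all non-zero heights have size at least $\sqrt{k/n}$.
\item[] Scenario 2: a signal without segments. If $h_\ell=(-1)^\ell B\ell^{-\beta}$ for $\ell\le n$, with $\beta>1/2$ fixed, then $K\asymp n^{1/(2\beta+1)}$. This is above the threshold when $\beta<1$.
\item[] Scenario 3: a local level model. If the increments are independent, symmetric and equal to $\pm a$, with $1/n\le a\le\min(1,B)$, then $K\asymp na$.
\end{enumerate}

\subsection{Related work}

\subsubsection*{Change-point estimation}
Empirical Bayes methods with parametric priors were developed by \citet{yao} and \citet{du}.
\citet{kamilov} compute the Bayes estimator for noisy L\'evy processes with a known increment law.
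\citet{chan} studies random change-points with a fixed slab and vanishing intensity, and attains the optimal probability of exact localization.
Worst-case results include the minimax estimation rates of \citet{gao} and the detection boundaries of \citet{verzelen} and \citet{jang}.
These do not compare a procedure with the oracle for an unknown jump law that may vary with $n$.

\subsubsection*{Compound decisions and empirical Bayes}
Our question is that of \citet{robbins}, asked for model \eqref{model}.
For bounded means in the Gaussian sequence model, \citet{jz} attain the oracle risk when it is of larger order than $\log^5n$, and the minimax regret is polylogarithmic \citep{pw}.
The permutation oracle is treated by \citet{gr}, hierarchical Bayes rules by \citet{ik}, and correlated sequence models by \citet{hz}.

For time series, the closest earlier work that we know is \citet{gmr}. They match the best coordinatewise correction of a given linear smoother up to $o(n)$.
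Universal denoisers for finite alphabets have guarantees of the same order \citep{dude}.
\citet{gassiat} prove consistency for a fixed nonparametric hidden Markov model.
An $o(n)$ guarantee is not informative for sparse changes, where $R(P)$ is itself $o(n)$.
We have not found the threshold $n^{1/3}$, or an inequality like \eqref{oracle} below, in earlier work.

Section \ref{sec:theory} states the results and Section \ref{sec:disc} discusses their scope. The longer proofs are collected in the Appendix.

\section{Asymptotic behavior of the posterior}\label{sec:theory}

We treat three aspects: 1) attainment of the oracle risk, 2) the size of the regret, and 3) discrimination of changes.

\subsubsection*{Notation}
The letters $c,C$ denote positive constants that depend only on $B$ and may change between occurrences.
For a precision $\gamma>0$ let $y^\gamma=\theta+\gamma^{-1/2}\varepsilon$.
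When $d\sim P$, we write $P^\gamma$ for the law of $y^\gamma$ and $\bar\theta_{P,\gamma}$ for the posterior mean of $\theta$ given $y^\gamma$.
Its risk is $f_P(\gamma)$, so that $R(P)=f_P(1)$.
Mutual information is denoted by $\MI$, and Kullback--Leibler divergence by $\KL$.

\subsection{Attaining the oracle risk}

The oracle pays a constant for each effective change-point.

\begin{proposition}[Order of the oracle risk]\label{prop:order}
For every elementary $P$, we have $c(K-1)\le R(P)\le CK$.
\end{proposition}

Our main result says that the procedure pays almost the same constant.

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Under (A1), for all $\eta\in(0,1/4]$ and all $P\in\mathcal P_n$,
\begin{equation}\label{oracle}
E_P\|\hat\theta_\eta-\theta\|^2\le(1+C\eta^{1/4})\,R(P)+C\eta^{-9/4}\,n^{1/3}.
\end{equation}
\end{theorem}

The proof has two parts.
Strong approximation shows that $Q$ describes the data almost as well as $P$ does.
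Hence its posterior mean is almost optimal at most noise levels.
We then show that $f_P(\gamma)$ has no abrupt drop, uniformly in $P$, so that a little added noise is harmless.
For general high-dimensional priors such drops do occur. We exclude them without any mixing assumption on the posterior.

The remainder in \eqref{oracle} is unavoidable already for spike-and-slab laws. For $1\le k<n/2$, let $\mathcal G_n(k)$ consist of the laws $P_G$ with
\[
G=(1-k/n)\,\delta_0+(k/n)\,G_1,\qquad G_1\big(\{x:2\sqrt{k/n}\le|x|\le B\}\big)=1.
\]
These laws have $k$ change-points on average, and $K=k$.

\begin{theorem}[Lower bound]\label{thm:lower}
Under (A1), there is $k_0=k_0(B)$ such that, for $k_0\le k\le n^{2/5}$, every estimator satisfies
\[
\sup_{P\in\mathcal G_n(k)}\Reg(\hat\theta,P)\ge c\,\frac{\min\{k,\sqrt{n/k}\}}{\log(2+k/n^{1/3})}.
\]
\end{theorem}

Call a sequence of classes \emph{learnable} if some sequence of estimators has $\Reg(\hat\theta,P)/R(P)\to0$ uniformly over them.

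\begin{corollary}[The $n^{1/3}$ threshold]\label{cor}
Assume (A1).
\begin{enumerate}
\item[(i)] Let $r_n\ge1$. The class $\{P\in\mathcal P_n:R(P)\ge r_n\}$ is learnable if and only if $r_n/n^{1/3}\to\infty$. The same holds if $P$ is restricted to the laws $P_h$, or to the laws $P_G$.
\item[(ii)] Let $k_n\to\infty$ with $k_n<n/2$. Then $\mathcal G_n(k_n)$ is learnable if and only if $k_n/n^{1/3}\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $r_n/n^{1/3}\to\infty$, take $\eta_n=(n^{1/3}/r_n)^{2/5}$ in \eqref{oracle}. The relative regret is then at most $C(n^{1/3}/r_n)^{1/10}$. With Proposition \ref{prop:order}, this gives sufficiency in both parts.

If $k_n=O(n^{1/3})$ along a subsequence, Theorem \ref{thm:lower} gives a regret of order at least $k_n$, while $R(P)\le Ck_n$. This proves (ii).

Now let $r_n=O(n^{1/3})$ along a subsequence. Take $k=An^{1/3}$, with $A$ so large that $K\ge k/2$ implies $R(P)\ge r_n$. The same argument settles $\mathcal P_n$ and the laws $P_G$.
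For the laws $P_h$, project the estimator onto $[-nB,nB]^n$. This increases no risk and bounds every regret by $4B^2n^3$.
Since $R(P_G)\ge\int R(P_h)\,dP_G(h)$, we have
\[
\Reg(\hat\theta,P_G)\le\int\Reg(\hat\theta,P_h)\,dP_G(h).
\]
For $P_G\in\mathcal G_n(k)$, the number of non-zero entries of $h$ lies in $[k/2,2k]$ except with probability $2e^{-ck}$, and then it equals the effective number of $P_h$. So one of these $h$ has regret of order at least $k$.
\end{proof}

\subsection{Minimax regret}

For independent increments the additive cost of not knowing $G$ can be found up to logarithms in two settings. Define
\begin{align*}
\mathcal R_n^{\rm for}&=\inf_{\hat p}\sup_G\ \sum_{t=1}^nE_{P_G}\log\frac{p_G(y_t|y_1,\dots,y_{t-1})}{\hat p(y_t|y_1,\dots,y_{t-1})},\\
\mathcal R_n^{\rm sm}&=\inf_{(\hat\theta^\gamma)}\sup_G\ \int_0^1\big\{E_{P_G}\|\hat\theta^\gamma(y^\gamma)-\theta\|^2-f_{P_G}(\gamma)\big\}\,d\gamma.
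\end{align*}
Here $G$ ranges over all laws on $[-B,B]$, $p_G$ is the true predictive density, and $\hat p$ ranges over all sequential density forecasts.

\begin{theorem}[Minimax regret]\label{thm:regret}
Under (A1), for $n\ge n_0(B)$, both $\mathcal R_n^{\rm for}$ and $\mathcal R_n^{\rm sm}$ lie between $cn^{1/3}$ and $Cn^{1/3}\log^2n$. The upper bounds are attained by the predictive densities of $Q$ and by its unperturbed posterior means $\bar\theta_{Q,\gamma}$.
\end{theorem}

\subsection{Discrimination of changes}

To decide whether a shift is negligible one needs more than a posterior mean.
For a unit vector $v$, let $\hat\Pi^v_\eta$ and $\Pi_P^v$ be the laws of $\langle\theta,v\rangle$ under $\hat\Pi_\eta(\cdot|y)$ and under the oracle posterior $P(\cdot|y)$.
Let $\BL$ be the bounded Lipschitz distance, defined by $1$-Lipschitz test functions bounded by $1$.

\begin{theorem}[Merging with the oracle posterior]\label{thm:merge}
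Under (A1), there is a function $\omega$ depending only on $B$, with $\omega(x)\to0$ as $x\to0$, such that
\[
\frac1J\sum_{j=1}^JE_P\,\BL\big(\hat\Pi_\eta^{v_j},\Pi_P^{v_j}\big)\le\sqrt{2\eta}+\omega\Big(\frac{\eta^{1/4}R(P)+\eta^{-9/4}n^{1/3}}{J}\Big)
\]
for all $P\in\mathcal P_n$, all $\eta\in(0,1/4]$ and all non-random orthonormal $v_1,\dots,v_J$.
\end{theorem}

For example, let $P$ be elementary with $R(P)\ge r_n\gg n^{1/3}$, and use $\eta_n$ from the proof of Corollary \ref{cor}.
Let the $v_j$ be normalized differences of means over disjoint pairs of adjacent windows of length $\lceil n/K\rceil$.
Then $J\asymp K$ and the bound tends to zero.
Suppose that each contrast is declared negligible or not, under a loss that is bounded by $1$ and $1$-Lipschitz in the contrast.
The Bayes decision under $\hat\Pi_\eta$ has excess oracle posterior loss at most $2\BL$. So its average loss is asymptotically that of the oracle.

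\section{Discussion}\label{sec:disc}

The results have two consequences for non-segmental modeling with bounded jumps.

i.) Above the threshold, the slab, the sparsity level and the truncation level need not be chosen. One prior is asymptotically as good as all of them, even one built from the true heights.

ii.) At or below the threshold, knowledge of the slab has a value that the data cannot replace. Every procedure loses a constant factor against some spike-and-slab oracle. Treating the differences as independent hides this effect.

Several questions remain open.
All risks here are averaged over the placement of the jumps, and we claim nothing for an individual placement.
At a fixed noise level we prove \eqref{oracle} only for the perturbed posterior, and we have not determined the additive minimax regret there.
Unbounded jumps, unknown noise variance and the cost of computing the posterior are not treated.

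\newpage
\begin{center}{\LARGE\bf Appendix}\end{center}
\renewcommand*{\thesection}{A.\arabic{section}}
\setcounter{section}{0}

\section{Proofs}

We use four known results.

\begin{enumerate}
\item[(F1)] Let a bounded random vector be observed in white Gaussian noise of precision $\gamma$. Let $F(\gamma)$ be the mutual information, $f(\gamma)$ the Bayes risk and $\Gamma$ the posterior covariance. Then $F'=f/2$ and $f'=-E\tr\Gamma^2$ \citep{gsv,pp}.
\item[(F2)] For priors $P,Q$ with finite second moments, \citet{verdu} shows that
\[
\KL(P^\gamma,Q^\gamma)=\frac12\int_0^\gamma\big\{E_P\|\bar\theta_{Q,u}-\theta\|^2-f_P(u)\big\}\,du.
\]
\item[(F3)] The mean of a continuous convex function of a sample sum is no larger under sampling without replacement than with replacement \citep[Theorem 4]{hoeffding}.
\item[(F4)] Let $\xi_t$ be finitely many independent centered variables with $E|\xi_t|^3e^{|\xi_t|/\tau}\le\tau E\xi_t^2$. They can be coupled with independent centered normal $\xi'_t$ of the same variances so that
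\[
E\exp\Big(\frac c\tau\max_i\Big|\sum_{t\le i}(\xi_t-\xi_t')\Big|\Big)\le1+\frac1\tau\Big(\sum_tE\xi_t^2\Big)^{1/2},
\]
with $c$ absolute (\citealp{sakh}; see \citealp[Theorem 1]{zaitsev}). If $|\xi_t|\le w$, one may take $\tau=2w$.
\end{enumerate}

The eigenvalues of $XX^T$ are $\{2\sin\frac{(2i-1)\pi}{4n+2}\}^{-2}\le3n^2/i^2$. Comparison with an integral gives
\begin{equation}\label{logdet}
\log\det(I+a^2XX^T)\le6an\qquad(a>0).
\end{equation}
Since $x/(1+x)\le\log(1+x)$, the matrix $\Psi_a=X^T(I+a^2XX^T)^{-1}X$ satisfies
\begin{equation}\label{psi}
\tr\Psi_a\le6n/a,\qquad\|\Psi_a\|_{\rm op}\le a^{-2}.
\end{equation}

For elementary $P$, call $d_t$ \emph{large} if $|d_t-x_0|>\rho$, and let $p$ be the probability of this event.
Let $e_t=d_t-x_0$ if $d_t$ is not large and $e_t=0$ otherwise. Put $b=x_0+Ee_1$. Then
\begin{equation}\label{decomp}
d_t=b+(e_t-Ee_t)+(d_t-x_0)1\{d_t\text{ large}\},\qquad p+\rho^{-2}Ee_1^2=V(\rho)\le\rho^2.
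\end{equation}
The last inequality is an equality if $K>1$.
Any $i$ given increments are all large with probability at most $p^i$.
By (F3), a sum $S$ of at most $\ell$ of the variables $e_t-Ee_t$ satisfies
\begin{equation}\label{small}
ES^2\le\ell\rho^4,\qquad ES^4\le3\ell^2\rho^8+4\ell\rho^6.
\end{equation}
We often use that an interval of at least $m$ indices can be split into blocks with lengths in $[m,2m)$.

\subsection{Proof of Proposition \ref{prop:order}}

We first construct a pilot estimator. It may depend on $P$ and is used only in the proofs. Selection among nets of bounded local entropy is a standard method; see \citet{birge}.

\begin{lemma}[Pilot estimator]\label{lem:pilot}
Let $P$ be elementary and let $A$ be an interval with $|A|\ge\rho^{-2}$. There is a randomized estimator $T$, based on the restriction $y^{1/4}_A$ and equivariant under addition of constants, such that $E\|T-\theta_A\|^4\le C(|A|\rho^2)^2$.
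\end{lemma}

\begin{proof}
By splitting $A$ and using Minkowski's inequality, we may assume that $m=|A|$ satisfies $m\rho^2\le4$.

\emph{Local entropy.}
For $j\ge1$ let $\mathcal S_j$ be the set of step functions on $A$ with at most $j$ pieces, each of length at least $2^{-j}m$.
We claim that the part of $\mathcal S_j$ in any ball of radius $x\ge1$ is covered by $(Cx)^{Cj^2}$ sets of diameter at most $1/2$.

Split $A$ into at most $2^{j+3}$ bins with lengths in $[\ell,2\ell)$, where $\ell=\lceil2^{-j-3}m\rceil$.
Every piece contains a whole bin, because either $\ell=1$ or $4\ell\le2^{-j}m$.
Fix the number of pieces and one bin inside each piece. There are at most $2^{Cj^2}$ choices.
Each level then ranges over an interval of length $2x/\sqrt\ell$.
Round the levels to a grid of mesh $1/(8\sqrt m)$. This moves the function by at most $1/16$ and leaves at most $Cx2^{j/2}$ values for each level.

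Fix these values, with successive differences $\Delta_i$.
Two of the remaining functions, with breaks $\tau_i$ and $\tau_i'$, have squared distance $\sum_i\Delta_i^2|\tau_i-\tau_i'|\le9x^2$.
So each $\Delta_i^2\tau_i$ ranges over an interval of length $9x^2$. Cutting these intervals into parts of length $1/(16j)$ proves the claim.

\emph{Selection.}
Let $\mathcal N_j$ be a maximal $1$-separated subset of $\mathcal S_j$. By the claim, $\sum_{g\in\mathcal N_j}e^{-\|g-\phi\|^2/128}\le e^{C_1j^3}$ for every vector $\phi$.
Given $z\sim N(\phi,4I)$, let $T_0(z)$ minimize $\|z-g\|^2+32(C_1+1)j^3$ over $j\ge1$ and $g\in\mathcal N_j$.
Fix $g_0\in\mathcal N_{j_0}$. By Chernoff's bound with parameter $1/32$, the pair $(j,g)$ is selected with probability at most
\[
\exp\big\{-\|g-\phi\|^2/64+3\|g_0-\phi\|^2/64+(C_1+1)(j_0^3-j^3)\big\}.
\]
Summing over $(j,g)$ gives
$\Pr(\|T_0-\phi\|^2>x)\le\exp\{-x/128+\|g_0-\phi\|^2+(C_1+1)j_0^3\}$. Hence
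\begin{equation}\label{T0}
E\|T_0-\phi\|^4\le C\inf_j\{\operatorname{dist}(\phi,\mathcal S_j)^4+j^6\}.
\end{equation}
To obtain equivariance, use $T_0(z-a\one)+a\one$, where $a=\bar z-2\xi/\sqrt m$ and $\xi$ is an independent standard normal.
Then $z-a\one\sim N(\phi-\bar\phi\one,4I)$ and $\sqrt m(a-\bar\phi)\sim N(0,8)$, so \eqref{T0} persists.

\emph{Application.}
Apply this estimator after subtracting the drift $bt$, and then add the drift back.
By \eqref{decomp}, on $A$ the vector $(\theta_t-bt)$ is a step function with breaks at the large increments, plus a vector of partial sums $S_t$ as in \eqref{small}.
We have $E(\sum_tS_t^2)^2\le m^2\max_tES_t^4\le C$.
By a union bound, the step function fails to lie in $\mathcal S_j$ with probability at most
\[
(mp)^j/j!+2^{-j}\{2mp+(mp)^2\}\le C2^{-j}.
\]
So the right side of \eqref{T0} has bounded expectation.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:order}]
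The upper bound follows from Lemma \ref{lem:pilot} with $A=\{1,\dots,n\}$.

For the lower bound assume $K>1$.
Let $\phi$ be a measurable involution that rearranges the increments inside a block $A$, by a permutation that may depend on $d$. It preserves $P$ by exchangeability.
Reveal the unordered pair $\{d,\phi d\}$ to the oracle. The two signals are then equally likely and differ only on $A$.
So the Bayes risk on $A$ is at least $E\psi(\Lambda)$, where $\Lambda=\|X(d-\phi d)\|^2$ and $\psi(x)$ is the Bayes risk for two equally likely points at squared distance $x$.
The function $\psi$ is continuous and positive on $(0,\infty)$.

It therefore suffices to find at least $cK$ disjoint blocks on which $\Pr(c\le\Lambda\le C)\ge c$.
By the Paley--Zygmund and Markov inequalities, this holds if $E\Lambda\ge c$ and $E\Lambda^2\le C$.
Note that, given $d_t\ne x_0$, any other increment lies weakly on the opposite side of $x_0$ with probability at least $1/2$.

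If $\rho^2>1/8$, use blocks of length two and exchange their entries. Then $\Lambda\le4B^2$ and $E\Lambda\ge\frac12E(d_1-x_0)^2\ge\rho^4/2$.

Otherwise use blocks of length $m\ge2$, a power of two with $1/8<m\rho^2\le1/4$. By \eqref{decomp}, one of two cases occurs.

\emph{Case $p\ge\rho^2/2$.}
Let $\phi$ be the identity unless the block has exactly one large increment $d_t$.
In that case put $a=|d_t-x_0|$, and let $\ell$ be the largest power of two not exceeding $\min\{m/2,\max(1,a^{-2})\}$.
Number the sites $0,\dots,m-1$, and exchange $d_t$ with $d_{t'}$, where $t'$ differs from $t$ only in the binary digit of weight $\ell$. This is an involution.
With probability at least $mp(1/2-mp)\ge1/64$, there is exactly one large increment and its partner lies weakly on the opposite side of $x_0$.
Then $\ell a^2\le\Lambda\le4\ell a^2$, and $1/16\le\ell a^2\le\max(1,4B^2)$.

\emph{Case $Ee_1^2\ge\rho^4/2$.}
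Number the sites $1,\dots,m$ and put $\ell=m/2$. For each $i\le\ell$, exchange $d_i$ and $d_{i+\ell}$ if neither is large.
Let $z_i=d_i-d_{i+\ell}$ in that event and $z_i=0$ otherwise. Put $Z_i=z_1+\dots+z_i$. Then
\[
\Lambda=\sum_{i\le\ell}\{Z_i^2+(Z_\ell-Z_i)^2\}.
\]
Given their absolute values, the $z_i$ have independent symmetric signs. Hence
$E\Lambda=\ell^2Ez_1^2\ge\ell^2(1/2-2p)Ee_1^2\ge c$. By (F3),
\[
E\Lambda^2\le12\ell^2E\Big(\sum_{i\le\ell}z_i^2\Big)^2\le48\ell^2E\Big(\sum_{t\le m}e_t^2\Big)^2\le48\ell^2(m^2\rho^8+m\rho^6)\le C.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}

We need one proposition and two lemmas. For elementary $P$ put $\kappa=\max(1,K/n^{1/3})$. Then $\kappa\le n^{2/3}$ and $\rho^2\le\kappa n^{-2/3}$.

\begin{proposition}[Information cost of the prior]\label{prop:kl}
For every $\gamma\le2$, both $\inf_\vartheta\KL(P^\gamma,Q_\vartheta^\gamma)$ and $\KL(P^\gamma,Q^\gamma)$ are at most $Cn^{1/3}\log^2(e\kappa)$ if $P=P_G$, and at most $Cn^{1/3}\sqrt\kappa$ if $P=P_h$.
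\end{proposition}

\begin{proof}
By data processing, take $\gamma=2$.
Let $G$ be the law of $d_1$ and $p_j=G(\mathcal C_j)$.
Let $G_j$ be $G$ conditioned on $\mathcal C_j$, or any law on that cell if $p_j=0$. Let $\mu_j^*$ and $\sigma_j^*$ be its mean and standard deviation.
Bound each variance by the second moment about the point of the closed cell nearest to $x_0$. This gives
\begin{equation}\label{vbar}
\bar v:=\sum_jp_j\sigma_j^{*2}\le w^2V(w)\le\rho^2\max(w^2,\rho^2)\le C\kappa^2n^{-4/3}.
\end{equation}

\emph{Step 1: prior mass.}
Let $\mathcal A$ be the set of $\vartheta$ with
\[
a_j=\lfloor np_j\rfloor+1,\qquad|\mu_j-\mu_j^*|\le w/a_j,\qquad|\sigma_j-\sigma_j^*|\le w/a_j\qquad(1\le j\le M),
\]
and with $a_0=1$ for $P_G$, or $a_0=\lceil\sqrt\kappa\rceil$ for $P_h$.
Its prior mass is at least $\prod_{j=0}^M(2a_j^4)^{-1}$.

At most $C\sqrt\kappa$ cells meet $[x_0-\rho,x_0+\rho]$, and the other cells have $\sum np_j\le K$. By concavity,
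\begin{equation}\label{loga}
\sum_{j=0}^M\log a_j\le C\sqrt\kappa\log(n+1)+M\log(1+\kappa)\le Cn^{1/3}\log(e\kappa).
\end{equation}
For the last inequality, treat $\kappa\le n^{1/3}$ and $\kappa>n^{1/3}$ separately.
Restricting the mixture to $\mathcal A$ and using convexity, as in \citet{barron}, we obtain
\[
\KL(P^\gamma,Q^\gamma)\le Cn^{1/3}\log(e\kappa)+\sup_{\vartheta\in\mathcal A}\KL(P^\gamma,Q^\gamma_\vartheta).
\]
It remains to bound the last divergence. Fix $\vartheta\in\mathcal A$.

\emph{Step 2: labels.}
Let the label $j_t$ be the cell of $d_t$ under $P$, and the mixture component of $d_t$ under $Q_\vartheta$.
Since $q_j\ge np_j/(n+M)$, the divergence between the two laws of the label sequence is at most $M$ for $P_G$.
For $P_h$ the counts $n_j=np_j$ are fixed, and the divergence is at most
\[
M-\log\Big\{\frac{n!}{\prod_jn_j!}\prod_jp_j^{n_j}\Big\}\le2M+\frac12\sum_j\log a_j.
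\]
Here we used $n!\ge(n/e)^n$ and $n_j!\le e\sqrt{a_j}(n_j/e)^{n_j}$. By \eqref{loga} and the chain rule, it suffices to bound the mean divergence of the data given the labels.

Given the labels, the data under $Q_\vartheta$ are $Xd''$ plus an independent $N(0,\frac12I+s^2XX^T)$ vector, where $d''_t=\mu_{j_t}+\sigma_{j_t}\zeta_t$ with independent standard normal $\zeta_t$. Define
\[
\|x\|_s^2=x^T(I+s^2XX^T)^{-1}x=\min_v\big\{\|x-Xv\|^2+\|v\|^2/s^2\big\}.
\]
Take any coupling of $d$ and $d''$ given the labels. By joint convexity and the formula for the divergence of two Gaussian laws, the mean conditional divergence is at most
\begin{equation}\label{cond}
\tfrac12\log\det(I+2s^2XX^T)+E\|X(d-d'')\|_s^2.
\end{equation}
The first term is at most $Ca_0n^{1/3}$ by \eqref{logdet}.
We couple $d$ and $d''$ through variables $d'_t\sim G_{j_t}$ that are independent given the labels.

\emph{Step 3: from $d'$ to $d''$.}
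Split the indices into blocks $A$ with lengths in $[m,2m)$, where $m=\lceil n^{2/3}\rceil\ge1/s$.
Let $\Omega_A$ be the largest absolute partial sum of $d'-d''$ from the start of $A$ to a point of $A$.
Taking for $v$ the blockwise average of $d'-d''$ gives
\[
\|X(d'-d'')\|_s^2\le9m\sum_A\Omega_A^2.
\]
Independently in each block, couple $d_t'-\mu^*_{j_t}$ with $\sigma^*_{j_t}\zeta_t$ by (F4).
Given the labels, the maximal error has second moment at most
$Cw^2\log^2(e+w^{-2}\sum_{t\in A}\sigma_{j_t}^{*2})$.
The function $\log^2(e+x)$ is concave on $x\ge0$. So by \eqref{vbar}, this bound has mean at most $Cw^2\log^2(e\kappa)$.

Next let $\Xi=\sum_{t\in A}1/a_{j_t}$. We have $E\Xi\le2mM/n\le C$, and $E\Xi^2\le E\Xi+(E\Xi)^2\le C$ by (F3).
Replacing $\mu^*$ by $\mu$ changes the partial sums by at most $w\Xi$.
By Doob's inequality, replacing $\sigma^*$ by $\sigma$ changes them by a maximal amount with second moment at most $4w^2E\Xi$. Therefore
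\[
E\|X(d'-d'')\|_s^2\le Cnw^2\log^2(e\kappa)\le Cn^{1/3}\log^2(e\kappa).
\]
For $P_G$ we take $d=d'$, and the proof is complete.

\emph{Step 4: from $d$ to $d'$ under $P_h$.}
Within each cell, arrange the entries of $h$ in the same order as the $d_t'$, breaking ties at random.
The result $d$ has law $P_h$, and $\delta=d-d'$ is exchangeable.

We use a standard bound for this monotone coupling \citep[cf.][]{bl}.
Let $\hat G_j$ be the empirical distribution function of the $d_t'$ in cell $j$.
Since $(a-a')^2\le4\big|\int_a^{a'}|x-\mu_j^*|\,dx\big|$,
\[
\sum_{t:j_t=j}\delta_t^2\le4n_j\int_{\mathcal C_j}|x-\mu_j^*|\,|\hat G_j(x)-G_j(x)|\,dx.
\]
Chebyshev's inequality gives $G_j(x)\{1-G_j(x)\}\le\sigma_j^{*2}/(x-\mu_j^*)^2$. So the right side has mean at most $4w\sigma_j^*\sqrt{n_j}$.
Summing over $j$,
\[
E\|\delta\|^2\le4w\sqrt{Mn\bar v}\le C\kappa n^{-1/3}.
\]
Also $E(\one^T\delta)^2=n\bar v$.
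By exchangeability, $E\delta\delta^T$ has eigenvalue $\bar v$ on $\one$, and eigenvalue at most $E\|\delta\|^2/(n-1)$ on its orthogonal complement. By \eqref{psi},
\[
E\|X\delta\|_s^2=\tr(\Psi_sE\delta\delta^T)\le\frac{\bar v}{s^2}+\frac{12E\|\delta\|^2}{s}\le C\kappa+Cn^{1/3}\sqrt\kappa\le Cn^{1/3}\sqrt\kappa.
\]
Combining this with Step 3 bounds \eqref{cond} as required.
\end{proof}

The next lemma is an infinitesimal form of the idea of \citet{lecam} that a few additional observations can be imitated with a pilot estimate.

\begin{lemma}[Slope of the Bayes risk]\label{lem:slope}
Let $\Theta$ be a bounded random vector in a Euclidean space, with Bayes risk $f(\gamma)$. Suppose that a randomized estimator $T$, based on an observation of precision $1/4$, has $E\|T-\Theta\|^4\le a^2$. Then $|f'(\gamma)|\le4a^{3/2}$ for $\gamma\ge1/2$.
\end{lemma}

\begin{proof}
Realize the observations as $Z_\gamma=\gamma\Theta+W_\gamma$, where $W$ is a Brownian motion.
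The posterior mean $\bar\Theta$ is a smooth function of $Z_\gamma$, and its Jacobian is the posterior covariance $\Gamma$.
Put $\tau=\gamma-1/4$ and $\xi=W_\gamma-W_{1/4}$. Then $\xi$ is independent of $(\Theta,W_{1/4},T)$. Gaussian integration by parts gives
\[
E\big[\|\Theta-\bar\Theta\|^2\langle\Theta-T,\xi\rangle\big]
=-2\tau E\big[(\Theta-\bar\Theta)^T\Gamma(\Theta-T)\big]=-2\tau E\tr\Gamma^2.
\]
The second equality holds because $\Theta$ and $T$ are independent given $Z_\gamma$.
For the same reason, Jensen's inequality gives $E\|\Theta-\bar\Theta\|^4\le16a^2$.
By Cauchy--Schwarz, the left side is at most $4a\sqrt{\tau a}$ in absolute value. Now use (F1) and $\tau\ge1/4$.
\end{proof}

We apply this bound to short blocks, which are cheap to separate in one dimension. The scheme is in the spirit of the rounding of phase transitions by disorder \citep{ccfs,aw}.

Let $P$ be elementary and $F(\gamma)=\MI(\theta;y^\gamma)$.
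Split the indices into blocks $A_1,\dots,A_N$ with lengths in $[m,2m)$, where $r=m\rho^2\ge1$.
Let $\bar y_j$ be the mean of $y^\gamma$ on $A_j$, and let $U_j=y^\gamma_{A_j}-\bar y_j\one$.
This is a white noise observation of the centered signal on $A_j$, within the hyperplane orthogonal to $\one$. Put $F_j(\gamma)=\MI(\theta;U_j)$.

\begin{lemma}[Separation of blocks]\label{lem:cut}
For $1/2\le\gamma\le2$,
\[
\Big|F(\gamma)-\sum_jF_j(\gamma)\Big|\le CN\log(er)+\inf_\vartheta\KL(P^\gamma,Q_\vartheta^\gamma).
\]
\end{lemma}

\begin{proof}
Write $U=(U_j)$, and let $H$ denote discrete or differential entropy.
The difference $\sum_jF_j-\MI(\theta;U)=\sum_jH(U_j)-H(U)$ is the smallest divergence from the law of $U$ to a product law.
The $U_j$ are independent under each $Q_\vartheta$. So this difference lies between $0$ and the infimum in the statement.

It remains to bound
\begin{equation}\label{chain}
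0\le F-\MI(\theta;U)=\sum_j\Big\{H(\bar y_j|U,\bar y_1,\dots,\bar y_{j-1})-\frac12\log\frac{2\pi e}{\gamma|A_j|}\Big\}.
\end{equation}
Let $A_j$ start at $\tau+1$.
Let $L$ be the largest power of two, at most $m$, such that $(\tau-L,\tau+L]$ contains no large increment. Put $L=1$ if there is no such power.
Set $y'_t=y_t^\gamma-bt$ for $t\ge1$ and $y'_t=0$ for $t\le0$, and define
\[
W=\frac1L\sum_{i=1}^L(y'_{\tau+i}-y'_{\tau+i-L}).
\]
Given $L$, the difference $\bar y_j-W$ is a function of $U$ and the earlier block means. So the conditional entropy in \eqref{chain} is at most $H(L)+H(W|L)$.

Decompose $W$ according to \eqref{decomp}.
Its noise part has conditional variance at most $4/L$.
Its large part vanishes unless $L=1$, and is at most $2B$ in size.
For the remaining part we use \eqref{small} and sum over the possible values of $L$. This gives $E(LW^2)\le C+Cm^2\rho^4\le Cr^2$, and hence
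\[
H(W|L)\le\tfrac12\log(2\pi eCr^2)-\tfrac12E\log L.
\]
For every power of two $\ell\le m$ we have $\Pr(L<\ell)\le2\ell p\le2r\ell/m$.
So the non-negative integer $\lfloor\log_2m\rfloor-\log_2L$ has mean at most $C\log(er)$, and therefore also entropy at most $C\log(er)$.
Each term of \eqref{chain} is thus at most $C\log(er)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Define
\[
\mathcal E(P)=\frac1\eta\int_{1-\eta}^1E_P\|\bar\theta_{Q,\gamma}-\theta\|^2\,d\gamma-R(P).
\]
By Jensen's inequality, $\Reg(\hat\theta_\eta,P)\le\mathcal E(P)$. We prove that
\begin{equation}\label{Ebound}
\mathcal E(P)\le C\eta^{1/4}R(P)+C\eta^{-9/4}n^{1/3}.
\end{equation}
The integral is linear in $P$, and $R(P)\ge\int R(P_h)\,dP(h)$. So it suffices to treat $P=P_h$.

Write $f=f_P$ and $D=n^{1/3}\sqrt\kappa$. By (F2) and Proposition \ref{prop:kl},
\[
\mathcal E(P)\le f(1-\eta)-f(1)+CD/\eta.
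\]
We claim that
\begin{equation}\label{cont}
f(1-\eta)-f(1)\le CK\eta^{1/4}+CD/\eta.
\end{equation}
If $K\le\eta^{-3/2}$, apply Lemmas \ref{lem:pilot} and \ref{lem:slope} to the whole signal. The left side is then at most $C\eta K^{3/2}\le CK\eta^{1/4}$.

Otherwise take $m=\lceil\eta^{-3/2}\rho^{-2}\rceil\le n$, so that $r\asymp\eta^{-3/2}$ and $N\le K/r$.
By equivariance, the centered pilot estimator on $A_j$ uses only the centered data. So Lemmas \ref{lem:pilot} and \ref{lem:slope} give $|F_j''|\le Cr^{3/2}$ on $[1/2,2]$.
Since $F$ is concave,
\[
\frac{f(1-\eta)-f(1)}2\le\frac{F(1-\eta)-F(1-2\eta)}\eta-\frac{F(1+\eta)-F(1)}\eta.
\]
Replace $F$ by $\sum_jF_j$, using Lemma \ref{lem:cut} and Proposition \ref{prop:kl}. The right side is at most
\[
CN\Big\{\eta r^{3/2}+\frac{\log(er)}\eta\Big\}+\frac{CD}\eta
\le CK\big\{\eta^{1/4}+\eta^{1/2}\log(e/\eta)\big\}+\frac{CD}\eta.
\]
This proves \eqref{cont}. Finally,
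\[
D/\eta\le\eta^{-1}n^{1/3}+\eta^{-1}\sqrt{Kn^{1/3}}\le K\eta^{1/4}+2\eta^{-9/4}n^{1/3},
\]
and $K\le1+CR(P)$ by Proposition \ref{prop:order}. This gives \eqref{Ebound}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Put $p=k/n$, $\rho=\sqrt p$, $\lambda=20\rho$ and $J=\lfloor c_0\min(k,1/\rho)\rfloor$.
We choose $c_0=c_0(B)<1$ small and then $k_0$ large.
Since $k\le n^{2/5}$, we have $\rho\le k^{-3/4}$ and $J\ge ck^{3/4}$.

For $u\in\{-1,1\}^J$, let $P_u$ be the i.i.d.\ law with jump probability $p$ and slab uniform on the points
\[
x_j=\alpha_j+\lambda u_j,\qquad\alpha_j=\frac{2B}3+\frac{Bj}{3(J+1)},\qquad j=1,\dots,J.
\]
For small $c_0$ the $\alpha_j$ are at least $4\lambda$ apart, and all $x_j$ lie in $(2B/3,B)$.
Let $u$ be uniform and put $\MI(\gamma)=\MI(u;y^\gamma)$.

\emph{Step 1: at precision one, the data are informative.}
Take $J$ disjoint windows of length $3\ell$, where $\ell=\lfloor1/(6p)\rfloor$.
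In a window, let $W$ be the mean of $y$ over the last third minus its mean over the first third. Then
\[
W=\sum_t\beta_td_t+Z,\qquad Z\sim N(0,2/\ell),\qquad2/\ell\le24\rho^2.
\]
The weights $\beta_t$ equal $1$ on the middle third. On each outer third they form a progression of step $1/\ell$.
Given $u$, the $J$ statistics are i.i.d. Also $\Pr(|Z|\ge\lambda)\le0.1$.

Let $\pi_1=\ell p(1-p)^{3\ell-1}\ge1/24$. This is the probability that the window has exactly one jump and that it lies in the middle third.
Put $O_j=(\alpha_j,\alpha_j+2\lambda)$.
If $u_j=1$, then $P_u(W\in O_j)\ge0.9\pi_1/J$.
If $u_j=-1$, there are three contributions to this probability.
\begin{itemize}
\item A single jump, in the middle third. The intervals $O_j-x_i$, $i\le J$, are disjoint and avoid $(-\lambda,\lambda)$. So this contributes at most $0.1\pi_1/J$.
\item No jump in the outer thirds, and zero or several in the middle. Then $W\in O_j$ forces $|Z|\ge B/3$, which has probability at most $C\rho^2$.
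\item A jump in an outer third. Let $x$ be drawn from the slab, and let $W'$ be an independent copy of $W$. Then $P_u(d_t\ne0,W\in O_j)\le\frac p{1-p}\Pr(\beta_tx+W'\in O_j)$. For given $(x,W')$, at most $2(3\lambda\ell/B+1)$ outer sites satisfy the last condition. So this contributes at most $C\rho$.
\end{itemize}
The constants $C$ here do not depend on $c_0$, and $\rho\le c_0/J$. So the total is at most $0.2\pi_1/J$ for small $c_0$.

The event that some window has $W\in O_j$ thus has probability at least $1-e^{-0.9\pi_1}\ge0.45\pi_1$ if $u_j=1$, and at most $0.2\pi_1$ if $u_j=-1$.
By Pinsker's inequality, $\MI(u_j;y)\ge c_1$ for an absolute $c_1\in(0,1)$. The $u_j$ are independent, so
\begin{equation}\label{I1}
\MI(1)\ge\sum_j\MI(u_j;y)\ge c_1J.
\end{equation}

\emph{Step 2: at low precision, they are not.}
Reveal the positions of the jumps and their indices $j_t$. These are independent of $u$, so this can only increase the information.
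After subtracting a known vector, the signal is $\lambda Xv$, where $v_t=u_{j_t}$ at a jump and $v_t=0$ elsewhere.
We have $Evv^T\preceq pI+(p^2/J)\one\one^T$. Put $a^2=\gamma\lambda^2p$.
The Gaussian bound on entropy and the concavity of $\log\det$ give
\begin{align*}
2\MI(\gamma)&\le\log\det\big(I+\gamma\lambda^2X(Evv^T)X^T\big)\\
&\le\log\det(I+a^2XX^T)+\log\big(1+(p/J)a^2\one^T\Psi_a\one\big)
\le120\sqrt\gamma\,k+\log(1+k/J),
\end{align*}
by \eqref{logdet} and \eqref{psi}. Hence $\MI(\gamma_0)\le c_1J/2$ for $\gamma_0=\{c_1J/(240k)\}^2$ and $k\ge k_0$.

\emph{Step 3: from information to regret.}
Let $\Delta(\gamma)$ be the least possible regret at precision $\gamma$, averaged over $u$.
It is attained by the posterior mean under the uniform mixture of the $P_u$.
By (F2),
\[
\int_{\gamma_0}^1\Delta(\gamma)\,d\gamma=2\{\MI(1)-\MI(\gamma_0)\}\ge c_1J.
\]
So some $\gamma\in[\gamma_0,1]$ has $\gamma\Delta(\gamma)\ge c_1J/\log(1/\gamma_0)$.

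Multiply all heights by $\sqrt\gamma$. At unit noise, the least average regret of the new family is $\gamma\Delta(\gamma)$.
Its non-zero heights are at least $cJ/k\ge ck^{-1/4}\ge2\rho$, so the family lies in $\mathcal G_n(k)$.
Since $\log(1/\gamma_0)\le C\log(2+k/n^{1/3})$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:regret}}

\begin{proof}
By the chain rule, the forecasting regret of $Q$ equals $\KL(P_G^1,Q^1)$. By (F2), its integrated smoothing regret is twice this number. Proposition \ref{prop:kl} gives both upper bounds.

For the lower bounds, take the family $P_u$ of the last proof with $k=n^{1/3}$.
Averaged over $u$, both regrets are minimized by the Bayes rules of the mixture. The minima are $\MI(1)$ and $2\MI(1)$, and \eqref{I1} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:merge}}

Let $z=x+N(0,1)$. For a prior $\mu$ on $\mathbb R$, let $\mu_z$ be the posterior of $x$ and $\bar\mu(z)$ its mean.

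\begin{lemma}[Posterior means determine posteriors]\label{lem:1d}
There is a concave non-decreasing $\omega_0$ with $\omega_0(0+)=0$ such that, for all priors $\mu,\nu$ and $z\sim\mu*N(0,1)$,
\[
E\,\BL(\mu_z,\nu_z)\le\omega_0\big(E\{\bar\mu(z)-\bar\nu(z)\}^2\big).
\]
\end{lemma}

\begin{proof}
Let $\delta$ denote the argument of $\omega_0$. It suffices to show that the left side tends to zero with $\delta$, uniformly in $(\mu,\nu)$. One can then take a concave majorant.

Let $\Lambda_\mu(z,s)=\log\int e^{s(x-z)}d\mu_z(x)$. Its derivative in $s$ is $\bar\mu(z+s)-z$. Therefore
\[
S(z):=\sup_{|s|\le1}|\Lambda_\mu(z,s)-\Lambda_\nu(z,s)|\le\int_{-1}^1|\bar\mu-\bar\nu|(z+s)\,ds.
\]
Let $A_L=\{z:\int e^{|x-z|}d\mu_z(x)\le L\}$. By Markov's inequality, $\Pr(z\notin A_L)\le3/L$.
For $z\in A_L$ and $|s|\le1$, Jensen's inequality shows that the density $g$ of $z$ satisfies
\[
g(z+s)/g(z)=e^{-s^2/2+\Lambda_\mu(z,s)}\ge1/(2L).
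\]
It follows that $E[S(z);A_L]\le4L\sqrt\delta$.

The laws $\pi$ with $\int e^{|x|}d\pi\le L$ form a weakly compact set. On this set, weak convergence implies convergence of moment generating functions on $(-1,1)$.
Conversely, such convergence implies weak convergence for any sequence of laws.
A subsequence argument, applied to the posteriors of $x-z$, shows that $\BL(\mu_z,\nu_z)\to0$ as $S(z)\to0$, uniformly over $\mu$, $\nu$ and $z\in A_L$.
Let first $\delta\to0$ and then $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:merge}]
By scaling, Lemma \ref{lem:1d} holds with $2\omega_0$ for every noise variance in $[1,2]$.

Fix $\gamma\in[1-\eta,1)$ and $v=v_j$. Put $x=\langle\theta,v\rangle$ and $z=\langle\tilde y,v\rangle$.
Let $\mathcal H$ be generated by the components of $y$ and $\tilde y$ orthogonal to $v$. Then $z-x\sim N(0,1/\gamma)$ is independent of $(x,\mathcal H)$.
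Let $\mu$ be the law of $x$ given $\mathcal H$ under $P$.
Let $\nu$ be the law of $x$ under $Q$, given the orthogonal component of $\tilde y$.
Then $\nu_z$ is the posterior of $x$ from Step 2 of the procedure.

Since $\tilde y$ is a randomized function of $y$, the estimator $E_P(x|y)$ is at least as good as $\bar\mu(z)$. Hence
\begin{align*}
E\{\bar\mu(z)-\bar\nu(z)\}^2&=E\{x-\bar\nu(z)\}^2-E\{x-\bar\mu(z)\}^2\\
&\le E\{x-\bar\nu(z)\}^2-E\{x-E_P(x|y)\}^2
=E\langle\bar\theta_{Q,\gamma}(\tilde y)-\bar\theta_{P,1}(y),v\rangle^2.
\end{align*}
Summed over $j$ and averaged over $\gamma$, the right side is at most $\mathcal E(P)$.
Apply Lemma \ref{lem:1d} given $\mathcal H$, and then Jensen's inequality. The average of $E\,\BL(\mu_z,\nu_z)$ is at most $2\omega_0(\mathcal E(P)/J)$.

It remains to compare $\mu_z$ with the oracle posterior. We have
\[
E\,\KL(\Pi_P^v,\mu_z)=\MI\big(x;\langle y,v\rangle\,\big|\,\mathcal H,z\big)\le\frac12\log\frac{1/\gamma-1}{1-\gamma}=\frac12\log\frac1\gamma\le\eta.
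\]
Indeed, $\langle y,v\rangle-z$ has variance $1/\gamma-1$, while given $(x,\mathcal H,z)$ it is normal with variance $1-\gamma$.
Pinsker's inequality gives $E\,\BL(\Pi_P^v,\mu_z)\le\sqrt{2\eta}$.
The theorem follows from the triangle inequality, the convexity of $\BL$ under the averaging in Step 3, and \eqref{Ebound}.
\end{proof}

\end{document}
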